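\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of approximate Lagrangian controllability at low Reynolds number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Glass and Horsin showed that a quasi-static Stokes fluid, filling a smooth bounded domain and controlled on an open part of the boundary, can carry a smooth Jordan curve or surface arbitrarily close to any isotopic one enclosing the same volume. We give a short proof of this theorem. It uses no analytic continuation across a boundary and no approximation by analytic data: the Stokes problem is solved in a slightly enlarged moving domain, which the particles cannot leave. The method also removes the volume condition when the control acts on both sides of the curve or surface. We include a brief proof of the accompanying theorem of Runge--Walsh type.
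\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with slow viscous flows in dimension $N=2$ or $3$. Their velocity $u$ and pressure $p$ obey the stationary Stokes system
\begin{equation}\label{eq:stokes}
-\Delta u+\nabla p=0,\qquad \Div u=0 .
\end{equation}
Glass and Horsin \cite{GH16} answered two questions about it.

The first is of Runge type. It asks whether a solution given near a compact set is a limit of solutions defined in a prescribed larger open set.

The second, which is our main subject, is that of Lagrangian controllability. Throughout, a \emph{domain} is a bounded connected open subset of $\R^N$ with $C^\infty$ boundary. Let $\Omega$ be a domain and $\Sigma$ a nonempty relatively open subset of $\partial\Omega$. Consider time-dependent pairs $(u,p)$ such that, for all $t\in[0,1]$,
\begin{equation}\label{eq:control}
-\Delta u+\nabla p=0\ \text{ and }\ \Div u=0\ \text{ in }\Omega,\qquad
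u=0\ \text{ on }\partial\Omega\setminus\Sigma,\qquad \int_\Omega p\,dx=0 .
\end{equation}
The control is the trace of $u$ on $\Sigma$. One wants the flow of $u$ to bring a closed curve or surface $\gamma_0$ close to a target $\gamma_1$, while keeping it in $\Omega$.

\medskip
This problem was first treated for the Euler equation \cite{GH10,GH12}, and the proof in \cite{GH16} follows the same plan. One picks a solenoidal model field $X$ whose flow takes $\gamma_0$ to $\gamma_1$. One solves \eqref{eq:stokes} on one side of the moving surface with boundary value $X$, and approximates this solution by solutions of \eqref{eq:control}. The difficulty is that, to compare the flows, the approximation must hold on both sides of the surface, in a neighborhood which does not shrink as the accuracy improves.

In \cite[Sections 5.2--5.5]{GH16} this neighborhood comes from analyticity. When $\gamma_0$ and $X$ are real analytic, the solution is continued across the surface by the analytic boundary regularity of elliptic systems, and the width of the continuation is shown to be uniform in time. Two further arguments, based on approximation theorems of Whitney, remove the analyticity of $\gamma_0$ and then that of $X$. Later constructions for perfect fluids, due to Horsin and Kavian \cite{HK} and to Higaki, Liao and Sueur \cite{HLS}, also pass through analytic data.

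\medskip
We show that this passage is unnecessary. We solve \eqref{eq:stokes} in the moving domain bounded by a surface which starts at a small distance $\delta$ from $\gamma_0$ and is transported by $X$. For $\delta>0$ the particles of $\gamma_0$ start in the interior of this domain, and they stay there by uniqueness for ordinary differential equations. Hence approximation on interior compact sets suffices. The construction is smooth in $\delta$ down to $\delta=0$, where the particles follow $X$ exactly. It is therefore enough to take $\delta$ small.

Several ingredients are borrowed. The model flow and the partition of unity in time come from \cite{GH10,GH12,GH16}. An enclosing surface, together with elliptic estimates uniform in the domain, already appears in \cite[Section 5.4]{GH16} as a way of reducing to the analytic case. Our observation is that this device alone proves the theorem. The two approximation results below are obtained by the duality method of Lax \cite{Lax} and Malgrange \cite{Mal}, and the second is an interior variant of \cite[Theorem 4.1]{GH16}. Finally, we build the model flow by Moser's method \cite{Moser}, where \cite{GH16} quotes a theorem of Krygin \cite{Krygin}. No result of \cite{GH16} is used.

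\section{Main results}

For a compact set $K$, we let $\|f\|_{C^k(K)}$ be the maximum over $K$ of the moduli of the derivatives of $f$ of order at most $k$. On a curve or surface, $C^k$ and $C^{k,\alpha}$ denote the usual intrinsic norms. The first statement is \cite[Theorem 2.2]{GH16}, with the pressure approximated as well.

\begin{theorem}\label{th:runge}
Let $K\subset\R^N$ be compact, and let $\mathcal V$, $\mathcal O$ be bounded open sets with $K\subset\mathcal V$ and $\overline{\mathcal V}\subset\mathcal O$. Assume that every connected component of $\R^N\setminus K$ meets $\R^N\setminus\overline{\mathcal O}$. Let $(u,p)$ be a smooth solution of \eqref{eq:stokes} in $\mathcal V$. Then for all $k\in\N$ and $\eps>0$ there is $(\overline u,\overline p)\in C_c^\infty(\R^N;\R^{N+1})$ which solves \eqref{eq:stokes} in $\mathcal O$ and satisfies
\[
\|(\overline u,\overline p)-(u,p)\|_{C^k(K)}\le\eps .
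\]
\end{theorem}

The controllability theorem requires some vocabulary.

\begin{definition}
A \emph{smooth Jordan curve} ($N=2$) or \emph{surface} ($N=3$) is the image $\gamma$ of a smooth embedding $\Sph^{N-1}\to\R^N$, called a parameterization of $\gamma$. The two components of $\R^N\setminus\gamma$ are the \emph{sides} of $\gamma$. The bounded one is written $\Int(\gamma)$, and $|\Int(\gamma)|$ is its Lebesgue measure.
\end{definition}

\begin{definition}
Two smooth Jordan curves or surfaces in $\Omega$ have the \emph{property} $\mathfrak P$ if they admit parameterizations joined by a continuous homotopy $[0,1]\times\Sph^{N-1}\to\Omega$, which is required to be injective at each fixed time when $N=3$.
\end{definition}

We write $\phi^u_t$ for the flow of a field $u$, so that $\partial_t\phi^u_t(x)=u(t,\phi^u_t(x))$ and $\phi^u_0(x)=x$.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^N$ be a domain, $N=2$ or $3$, and let $\Sigma$ be a nonempty open subset of $\partial\Omega$. Let $\gamma_0,\gamma_1\subset\Omega$ be smooth Jordan curves or surfaces with the property $\mathfrak P$. Assume that at least one of the following holds:
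\begin{itemize}
\item[(a)] $|\Int(\gamma_0)|=|\Int(\gamma_1)|$;
\item[(b)] $\Sigma$ meets both sides of $\gamma_0$.
\end{itemize}
Then $\gamma_0$ and $\gamma_1$ have parameterizations $f_0$ and $f_1$ such that, for all $\eps>0$, $k\ge1$ and $\alpha\in(0,1)$, some solution $(u,p)\in C^\infty([0,1]\times\overline\Omega;\R^{N+1})$ of \eqref{eq:control} satisfies
\begin{equation}\label{eq:goal}
\phi^u_t(\gamma_0)\subset\Omega\ \text{ for all }t\in[0,1],\qquad
\|\phi^u_1\circ f_0-f_1\|_{C^{k,\alpha}(\Sph^{N-1})}\le\eps .
\end{equation}
\end{theorem}

\begin{remark}
Case (a) is \cite[Theorem 2.7]{GH16}. The volume condition is imposed in the introduction of that paper, though not repeated in the statement. If (a) and (b) both fail, so does the conclusion. Indeed, $\Sigma$ then stays on one side of $\phi_t^u(\gamma_0)$. The divergence theorem in the part of $\Omega$ lying on the other side shows that $u$ has zero flux through $\phi_t^u(\gamma_0)$. The enclosed volume is thus conserved, and it is continuous for the $C^1$ topology. So Theorem~\ref{th:main} covers every pair with the property $\mathfrak P$ for which the conclusion is true.
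\end{remark}

We use two classical facts about the Stokes system.

\medskip\noindent
{\bf Interior regularity.} A distributional solution of \eqref{eq:stokes} in an open set $O$ satisfies $\Delta p=0$ and $\Delta^2u=0$. Hence it is real analytic in $O$, and for every compact $K\subset O$,
\begin{equation}\label{eq:interior}
\|u\|_{C^k(K)}\le C(k,K,O)\,\|u\|_{L^2(O)} .
\end{equation}

\noindent
{\bf The Dirichlet problem} (Cattabriga \cite{Cat}, see also \cite{AG}). Let $O$ be a domain, $m\ge0$ an integer, $f\in H^m(O)^N$, and $g\in H^{m+1}(O)$ with $\int_O g=0$. Then the problem
\begin{equation}\label{eq:dirichlet}
-\Delta w+\nabla r=f\ \text{ and }\ \Div w=g\ \text{ in }O,\qquad w=0\ \text{ on }\partial O
\end{equation}
has a solution $(w,r)\in H^{m+2}(O)^N\times H^{m+1}(O)$, unique up to adding a constant to $r$. By lifting the boundary value, it follows that every smooth field on $\partial O$ with zero total flux is the trace of the velocity of a solution of \eqref{eq:stokes} which is smooth on $\overline O$.

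\section{Proof of Theorem \ref{th:runge}}

This section is independent of the following ones. Set
\[
L(u,p):=(-\Delta u+\nabla p,\,-\Div u).
\]
Let $G$ be the fundamental solution of $\Delta^2$ given by $G(x)=|x|^2\ln|x|/(8\pi)$ if $N=2$ and $G(x)=-|x|/(8\pi)$ if $N=3$. For a compactly supported distribution $(f,g)$ with values in $\R^N\times\R$, put
\[
E(f,g):=G*\big(\nabla\Div f-\Delta f-\nabla\Delta g,\ \ \Delta\Div f-\Delta^2g\big).
\]
Direct computation gives $LE=\mathrm{Id}$. Both $L$ and $E$ are formally symmetric, since $G$ is even.

Let $U\in C_c^\infty(\R^N)^{N+1}$ agree with $(u,p)$ near $K$. For $F\in C_c^\infty(\R^N\setminus\overline{\mathcal O})^{N+1}$, the smooth function $EF$ solves \eqref{eq:stokes} in $\mathcal O$, and it can be cut off outside $\overline{\mathcal O}$. So it suffices to approximate $U$ by such functions for the seminorm $\|\cdot\|_{C^k(K)}$. By the Hahn--Banach theorem, we only need to show that a distribution $T$ which is supported in $K$ and annihilates all these $EF$ also annihilates $U$.

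By symmetry, $ET$ vanishes in $\R^N\setminus\overline{\mathcal O}$. It solves \eqref{eq:stokes} in $\R^N\setminus K$, so it is analytic there. As each component of $\R^N\setminus K$ meets $\R^N\setminus\overline{\mathcal O}$, we get $\supp ET\subset K$. Since $LU=0$ near $K$,
\[
\langle T,U\rangle=\langle LET,U\rangle=\langle ET,LU\rangle=0 .
\]
Theorem~\ref{th:runge} is proved. \qed

\section{Approximation by controlled solutions}

Let $\mathcal A$ be the vector space of time-independent solutions $(u,p)\in C^\infty(\overline\Omega;\R^{N+1})$ of \eqref{eq:control}. We call a domain $D\subset\Omega$ \emph{accessible} if every component of $\Omega\setminus\overline D$ has a point of $\Sigma\setminus\overline D$ on its boundary.

\begin{proposition}\label{prop:density}
Let $D\subset\Omega$ be an accessible domain. Let $(v,q)\in C^\infty(\overline D;\R^{N+1})$ solve \eqref{eq:stokes} in $D$, with $v=0$ on $\partial D\cap\partial\Omega$. Then for every compact $K\subset D$, $k\in\N$ and $\eta>0$ there is $(u,p)\in\mathcal A$ with $\|u-v\|_{C^k(K)}<\eta$.
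\end{proposition}

\begin{proof}
By \eqref{eq:interior} it is enough to approximate $v$ in $L^2(D)$. So let $h\in L^2(D)^N$ satisfy $\int_Dh\cdot u=0$ for all $(u,p)\in\mathcal A$. We must show that $\int_Dh\cdot v=0$.

Extend $h$ by zero, and let $(w,r)\in H^2(\Omega)^N\times H^1(\Omega)$ solve \eqref{eq:dirichlet} in $\Omega$ with $f=h$ and $g=0$. Write $n$ for the outward unit normal. For $(u,p)\in\mathcal A$ we have $\int_\Omega\nabla w:\nabla u=-\int_\Omega w\cdot\nabla p=0$, and therefore
\begin{equation}\label{eq:green}
\int_\Omega h\cdot u\,dx=\int_{\partial\Omega}(rn-\partial_nw)\cdot u\,dS .
\end{equation}
The left-hand side is zero, and $u_{|\partial\Omega}$ can be any field in $C_c^\infty(\Sigma)^N$ with zero flux. Hence $rn-\partial_nw=cn$ on $\Sigma$ for some constant $c$. Replacing $r$ by $r-c$, we obtain
\begin{equation}\label{eq:cauchy}
w=0\quad\text{and}\quad rn-\partial_nw=0\quad\text{on }\Sigma .
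\end{equation}

Let $C$ be a component of $\Omega\setminus\overline D$. Choose a ball $B$ centered at a point of $\partial C\cap\Sigma$, with $B\cap\overline D=\emptyset$ and $B\cap\partial\Omega\subset\Sigma$. Extend $(w,r)$ by zero outside $\Omega$. By \eqref{eq:cauchy}, no boundary term appears when we integrate by parts against test functions supported in $B$. So $(w,r)$ solves \eqref{eq:stokes} in the connected open set $B\cup C$. It is analytic there and vanishes on $B\setminus\overline\Omega$, hence it vanishes on $C$.

Thus $(w,r)=0$ in $\Omega\setminus\overline D$. Since $w$, $\nabla w$ and $r$ belong to $H^1(\Omega)$, their traces on $\partial D\cap\Omega$ vanish. In particular $w=0$ on the whole of $\partial D$, and the computation leading to \eqref{eq:green} can be made in $D$ with $(v,q)$. It gives
\[
\int_Dh\cdot v\,dx=\int_{\partial D}(rn-\partial_nw)\cdot v\,dS=0,
\]
because the first factor vanishes on $\partial D\cap\Omega$ and the second on $\partial D\cap\partial\Omega$.
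\end{proof}

\section{Proof of Theorem \ref{th:main}}

We treat case (a) here and case (b) in Section~\ref{sec:final}. By an \emph{isotopy of} $\Omega$ we mean a smooth family $(\varphi_t)_{t\in[0,1]}$ of diffeomorphisms of $\R^N$ with $\varphi_0=\mathrm{Id}$, all equal to the identity outside one compact subset of $\Omega$. Such a family is the flow of a field $X\in C_c^\infty([0,1]\times\Omega;\R^N)$.

\subsection{A model flow}

The property $\mathfrak P$ enters only through the following classical fact of topology.

\begin{theorem}\label{th:topology}
If $\gamma_0$ and $\gamma_1$ have the property $\mathfrak P$, there is an isotopy $(\psi_t)$ of $\Omega$ such that $\psi_1(\gamma_0)=\gamma_1$.
\end{theorem}

If $\gamma_0$ and $\gamma_1$ are null-homotopic, they bound smooth balls in $\Omega$, and this is the disc theorem \cite[Chapter 8]{Hirsch}. Otherwise it follows from isotopy extension \cite[Chapter 8]{Hirsch} and from two results. The first is that homotopic, non-contractible simple closed curves in an orientable surface are isotopic (Baer and Epstein \cite{Epstein}, see also \cite[Section 1.2]{FM}). The second is that homotopic embedded $2$-spheres are isotopic in a $3$-manifold containing no fake ball, such as a domain of $\R^3$ (Laudenbach \cite{Lau}). These results say nothing about volume, which we now correct.

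\begin{proposition}\label{prop:model}
If $\gamma_0$ and $\gamma_1$ have the property $\mathfrak P$ and satisfy {\rm(a)}, there is a volume-preserving isotopy $(\varphi_t)$ of $\Omega$ such that $\varphi_1(\gamma_0)=\gamma_1$.
\end{proposition}

\begin{proof}
Let $\lambda:=x_1\,dx_2\wedge\dots\wedge dx_N$, so that $\omega:=d\lambda$ is the Euclidean volume form. With $(\psi_t)$ from Theorem~\ref{th:topology}, set
\[
\sigma_t:=\psi_t^*\lambda-\lambda,\qquad
\omega_{t,s}:=\omega+s\,d\sigma_t=(1-s)\,\omega+s\,\psi_t^*\omega\qquad(0\le s,t\le1).
\]
The $\sigma_t$ are supported in a fixed compact subset of $\Omega$, and the $\omega_{t,s}$ are volume forms. Let $(\beta_t)$ be a smooth family of $(N-1)$-forms, also supported in a fixed compact subset of $\Omega$, with $\beta_0=0$. Define the field $Z_{t,s}$ by
\[
\iota_{Z_{t,s}}\omega_{t,s}=\beta_t-\sigma_t,
\]
and let $\chi_{t,s}$ be its flow in the variable $s$, with $\chi_{t,0}=\mathrm{Id}$. As $Z_{0,s}=0$, the family $\varphi_t:=\psi_t\circ\chi_{t,1}$ is an isotopy of $\Omega$. Cartan's formula gives $\partial_s(\chi_{t,s}^*\omega_{t,s})=\chi_{t,s}^*d\beta_t$, whence
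\begin{equation}\label{eq:moser}
\varphi_t^*\omega=\omega+\int_0^1\chi_{t,s}^*\,d\beta_t\;ds .
\end{equation}
Moreover, if $\beta_t$ and $\sigma_t$ induce the same form on $\gamma_0$, then $Z_{t,s}$ is tangent to $\gamma_0$, so that $\chi_{t,s}(\gamma_0)=\gamma_0$ for all $s$.

By Stokes' formula and (a), $\int_{\gamma_0}\sigma_1=|\Int(\gamma_1)|-|\Int(\gamma_0)|=0$. The form induced by $\sigma_1$ on $\gamma_0$ is therefore exact. Extend one of its primitives to an $(N-2)$-form $\mu$ with compact support in $\Omega$, and choose $\beta_t:=t\,d\mu$. Then $\varphi_t^*\omega=\omega$ by \eqref{eq:moser}, and $\varphi_1(\gamma_0)=\psi_1(\gamma_0)=\gamma_1$.
\end{proof}

\subsection{Following the model flow}

The next proposition is the heart of the proof.

\begin{proposition}\label{prop:track}
Let $D\subset\Omega$ be an accessible domain, and let $\gamma\subset\Omega$ be a component of $\partial D$. Let $(\varphi_t)$ be an isotopy of $\Omega$ with $\det\nabla\varphi_t=1$ on a fixed open neighborhood $W$ of $\overline D$. Then for all $k\in\N$ and $\eps>0$ there is a solution $(u,p)\in C^\infty([0,1]\times\overline\Omega;\R^{N+1})$ of \eqref{eq:control} such that
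\[
\phi^u_t(\gamma)\subset\Omega\quad\text{and}\quad\|\phi^u_t-\varphi_t\|_{C^k(\gamma)}\le\eps\qquad\text{for all }t\in[0,1].
\]
\end{proposition}

\begin{proof}
Let $X$ be the field generating $(\varphi_t)$. It vanishes near $\partial\Omega$, and $\Div X(t,\cdot)=0$ on $\varphi_t(W)$.

\medskip\noindent
{\bf Step 1. The Stokes problem in an enlarged domain.}
Let $(\theta_\delta)_{\delta\in\R}$ be the flow of a field in $C_c^\infty(\Omega)^N$ which coincides on $\gamma$ with the outward normal of $D$. Fix $\delta_0>0$ such that
\[
\theta_\delta(\overline D)\subset W\quad\text{and}\quad\theta_{-\delta}(\gamma)\subset D\qquad\text{for }0<\delta\le\delta_0 .
\]
For $(\delta,t)\in\Lambda:=[0,\delta_0]\times[0,1]$, set
\[
\Psi_{\delta,t}:=\varphi_t\circ\theta_\delta,\qquad D_{\delta,t}:=\Psi_{\delta,t}(D).
\]
Each $D_{\delta,t}$ is accessible, because $\Psi_{\delta,t}$ maps $\Omega$ onto itself and is the identity near $\partial\Omega$. Let $w_{\delta,t}$ be the velocity solving \eqref{eq:dirichlet} in $D_{\delta,t}$ with $f=\Delta X(t,\cdot)$ and $g=0$. Then
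\[
v_{\delta,t}:=X(t,\cdot)+w_{\delta,t}
\]
is the velocity of a solution of \eqref{eq:stokes} in $D_{\delta,t}$ which is smooth up to the boundary. It vanishes on $\partial D_{\delta,t}\cap\partial\Omega$.

We claim that $(\delta,t,y)\mapsto w_{\delta,t}(\Psi_{\delta,t}(y))$ is smooth on $\Lambda\times\overline D$. Consider on $D_{\delta,t}$ the operator
\[
(w,r)\longmapsto\Big(-\Delta w+\nabla r,\ \ \Div w+\int_{D_{\delta,t}}r\,dx\Big).
\]
For $w\in H^1_0$, the mean value of the second component is $\int r$. By the solvability of \eqref{eq:dirichlet}, this operator is thus an isomorphism from $(H^{m+2}\cap H^1_0)^N\times H^{m+1}$ onto $(H^m)^N\times H^{m+1}$, for every $m$. The change of variables $x=\Psi_{\delta,t}(y)$ turns it into an isomorphism $A_{\delta,t}$ between the corresponding spaces on the fixed domain $D$. The coefficients of $A_{\delta,t}$ are smooth on $\Lambda\times\overline D$. So $A_{\delta,t}$, and with it $A_{\delta,t}^{-1}$, is a smooth function of $(\delta,t)$ in operator norm. Now $w_{\delta,t}\circ\Psi_{\delta,t}$ is the first component of $A_{\delta,t}^{-1}\big((\Delta X)(t,\Psi_{\delta,t}),0\big)$. As $m$ is arbitrary, the claim follows from Sobolev embedding.

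\medskip\noindent
{\bf Step 2. The particles stay in the interior.}
By Step 1, the field
\[
b_\delta(t,y):=\big(\nabla\Psi_{\delta,t}(y)\big)^{-1}\,w_{\delta,t}\big(\Psi_{\delta,t}(y)\big)
\]
is smooth on $\Lambda\times\overline D$, and it vanishes for $y\in\partial D$. Its flow $\xi_{\delta,t}:=\phi^{b_\delta}_t$ fixes every point of $\partial D$, and so maps $D$ into $D$ by uniqueness of trajectories. This flow is smooth on $\Lambda\times\overline D$. Hence
\[
F_\delta(t,x):=\Psi_{\delta,t}\circ\xi_{\delta,t}\circ\theta_{-\delta}(x)
\]
is a smooth function of $(\delta,t,x)\in\Lambda\times\gamma$. Since $\partial_t\Psi_{\delta,t}=X(t,\Psi_{\delta,t})$, the chain rule gives
\begin{equation}\label{eq:traj}
\partial_tF_\delta=v_{\delta,t}(F_\delta),\qquad F_\delta(0,x)=x .
\end{equation}
For $\delta=0$ we have $F_0(t,\cdot)=\varphi_t$ on $\gamma$, because $\xi_{0,t}$ fixes $\gamma$ pointwise. We can therefore fix $\delta\in(0,\delta_0]$ such that
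\begin{equation}\label{eq:close}
\|F_\delta(t,\cdot)-\varphi_t\|_{C^k(\gamma)}\le\eps/2\qquad\text{for all }t\in[0,1].
\end{equation}
As $\theta_{-\delta}(\gamma)\subset D$, the compact set $\Gamma:=\{(t,F_\delta(t,x)):t\in[0,1],\ x\in\gamma\}$ is contained in
\[
Q:=\{(t,x):t\in[0,1],\ x\in D_{\delta,t}\},
\]
which is open in $[0,1]\times\R^N$. The field $v(t,x):=v_{\delta,t}(x)$ is smooth on $Q$.

\medskip\noindent
{\bf Step 3. Interior approximation.}
Fix $\zeta\in C_c^\infty(Q)$ equal to $1$ on a neighborhood of $\Gamma$ in $Q$. Products with $\zeta$ are extended by zero to $[0,1]\times\R^N$. Let $\eta>0$. For each $s\in[0,1]$, apply Proposition~\ref{prop:density} in $D_{\delta,s}$ with $K=\supp\zeta(s,\cdot)$. This gives $(u_s,p_s)\in\mathcal A$ such that
\[
\big\|\zeta(t,\cdot)\big(u_s-v(t,\cdot)\big)\big\|_{C^{k+1}(\R^N)}<\eta
\]
for $t=s$. By continuity the inequality holds for $t$ in an open neighborhood $I_s$ of $s$ in $[0,1]$. Take a smooth partition of unity $(\kappa_i)$ subordinate to a finite subcover $(I_{s_i})$ of $[0,1]$, and put
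\[
(u,p)(t,x):=\sum_i\kappa_i(t)\,(u_{s_i},p_{s_i})(x).
\]
This is a solution of \eqref{eq:control}, smooth on $[0,1]\times\overline\Omega$, and $\|(\zeta u-\zeta v)(t,\cdot)\|_{C^{k+1}(\R^N)}\le\eta$ for all $t$.

The field $\zeta v$ is smooth, compactly supported and independent of $\eta$. By Gronwall's lemma, $\phi_t^{\zeta u}-\phi_t^{\zeta v}\to0$ in $C^k(\R^N)$ as $\eta\to0$, uniformly in $t$. By \eqref{eq:traj}, $\phi^{\zeta v}_t=F_\delta(t,\cdot)$ on $\gamma$. So for small $\eta$ the trajectories of $\zeta u$ issued from $\gamma$ remain in $\{\zeta=1\}\subset[0,1]\times\Omega$. They are then trajectories of $u$, and for $\eta$ small enough $\|\phi^u_t-F_\delta(t,\cdot)\|_{C^k(\gamma)}\le\eps/2$ for all $t$. Together with \eqref{eq:close}, this proves the proposition.
\end{proof}

\subsection{Proof of the main result when the volumes are equal}\label{sec:conclusion}

Each side of $\gamma_0$ has a connected intersection with $\Omega$. Indeed, as $\Omega$ is connected, every component of $\Omega\setminus\gamma_0$ accumulates on $\gamma_0$, and hence contains one of the two halves of a tubular neighborhood of $\gamma_0$.

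Pick $x_0\in\Sigma$, and let $D$ be the intersection of $\Omega$ with the side of $\gamma_0$ not containing $x_0$. This is a domain, bounded by $\gamma_0$ and possibly by some components of $\partial\Omega$. It is accessible, since $\Omega\setminus\overline D$ is connected and has $x_0\notin\overline D$ on its boundary.

Let $(\varphi_t)$ be given by Proposition~\ref{prop:model}. Choose any parameterization $f_0$ of $\gamma_0$ and set $f_1:=\varphi_1\circ f_0$, which parameterizes $\gamma_1$. We have
\[
\|\phi_1^u\circ f_0-f_1\|_{C^{k,\alpha}(\Sph^{N-1})}\le C\,\|\phi^u_1-\varphi_1\|_{C^{k+1}(\gamma_0)}
\]
with $C$ independent of $u$. Proposition~\ref{prop:track}, applied with $\gamma=\gamma_0$, $k+1$ and $\eps/C$, gives \eqref{eq:goal}. This proves Theorem~\ref{th:main} in case (a). \qed

\section{A final remark}\label{sec:final}

In case (b), fluid can enter on one side of $\gamma_0$ and leave on the other. The same proof applies, with other choices of $\beta_t$ and $D$.

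Let $\Pi$ be the projection onto $\gamma_0$ of a tubular neighborhood contained in $\Omega$. Let $\rho$ be a cut-off function supported in this neighborhood and equal to $1$ on an open set $W'\supset\gamma_0$. In the proof of Proposition~\ref{prop:model}, take $\beta_t:=\rho\,\Pi^*\widehat\sigma_t$, where $\widehat\sigma_t$ is the form induced by $\sigma_t$ on $\gamma_0$.

Then $\beta_t$ and $\sigma_t$ induce the same form on $\gamma_0$ for every $t$. So $\chi_{t,s}(\gamma_0)=\gamma_0$ for all $t$ and $s$, and $\varphi_1(\gamma_0)=\gamma_1$. By compactness, $\gamma_0$ has an open neighborhood $W$ with $\chi_{t,s}(W)\subset W'$ for all $t$ and $s$. The form $\widehat\sigma_t$ is closed, being of top degree on $\gamma_0$, so $d\beta_t=0$ on $W'$. By \eqref{eq:moser}, $\det\nabla\varphi_t=1$ on $W$.

Now let $D$ be the thin shell between $\gamma_0$ and a nearby parallel curve or surface, chosen so that $\overline D\subset W\subset\Omega$. By the first paragraph of Section~\ref{sec:conclusion}, applied to both components of $\partial D$, the set $\Omega\setminus\overline D$ has two components, one on each side of $\gamma_0$. By (b), each has a point of $\Sigma$ on its boundary, so $D$ is accessible. Proposition~\ref{prop:track} gives \eqref{eq:goal} as before, and the proof of Theorem~\ref{th:main} is complete. \qed

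\end{document}
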